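\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ACD}{\mathrm{ACD}}
\newcommand{\PROX}{\mathrm{PROX}}

\title{Restarting accelerated coordinate descent\\ with unknown coordinatewise error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fercoq and Qu proved that variable restart periods let accelerated coordinate descent exploit a quadratic error bound whose constant is unknown. Their bound charges each of the $n$ coordinates for the conditioning of the worst one. We give a restart scheme that also learns the sampling probabilities. Suppose that the minimizer is unique and that coordinate $i$ has Lipschitz constant $v_i$ and error bound constant $\mu_i$. Without knowing any $\mu_i$, the scheme converges linearly, at a cost of $O(\sum_i\sqrt{v_i/\mu_i}+n\log n)$ partial derivatives per digit of accuracy. This is up to $n$ times less than the cost of the optimal restart with uniform sampling. Learning is paid for once, at the price of $O(\log^3 n)$ digits for each badly conditioned coordinate. Lower bounds for zero-respecting methods show that the sum is optimal, that a learning cost of this form is necessary, and that uniqueness cannot be dropped.
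\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $F=f+\psi$ be a convex function of $n$ coordinates, or blocks of coordinates, with $f$ smooth and $\psi$ separable. Accelerated coordinate descent was introduced in~\cite{Nes12}, made efficient in~\cite{LS13}, and extended to such composite functions under the name APPROX in~\cite{FR15}. Its linearly convergent versions, for instance~\cite{LLX15}, take the strong convexity constant as an input.

Fercoq and Qu~\cite{FQ18} removed this input. Suppose that $F$ has a local quadratic error bound with constant $\mu\le1$, in the norm given by the coordinatewise Lipschitz constants, and let $\delta_0=F(x_0)-F^*$. With the best restart period $K^*$, APPROX reaches expected accuracy $\epsilon$ after
\begin{equation}\label{eq:uniform}
O\Big(\frac{n}{\sqrt\mu}\log\frac{\delta_0}{\epsilon}\Big)
\end{equation}
partial derivatives. Their main theorem~\cite[Theorem~2]{FQ18} gives a sequence of periods, starting from any $K_0\le K^*$, that loses only a factor $O(\log(K^*/K_0)+\log\log(\delta_0/\epsilon))$. For full gradient methods, adaptation to an unknown growth constant goes back to~\cite{Nes13}. It has since been extended and sharpened~\cite{RA17,RG22,WG26}, up to optimal bounds with no overhead~\cite{JTZ26}. All these works compete with a method that knows a growth constant common to all coordinates.

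For coordinate descent, this benchmark can be poor. Two nearly collinear features in a regression make $\mu$ small, and~\eqref{eq:uniform} then spends $1/\sqrt\mu$ updates per digit on every other feature as well. If coordinate $i$ has Lipschitz constant $v_i$ and its own strong convexity constant $\mu_i$, one should sample it proportionally to $\sigma_i=\sqrt{v_i/\mu_i}$. After a change of scale, the results of~\cite{AQRY16,NS17} for smooth functions then give
\begin{equation}\label{eq:oracle}
O\Big(\sum_{i=1}^n\sigma_i\,\log\frac{\delta_0}{\epsilon}\Big),
\end{equation}
whereas~\eqref{eq:uniform} involves $n\max_i\sigma_i$. Qu and Richt\'arik~\cite{QR16} had already noted that probabilities depending on the unknown solution can save a factor $n$. But there are now $n$ constants to guess, and a grid search over them has exponential size. The adaptive sampling rules of~\cite{CQR15,PCJ17} concern non-accelerated methods. We know of no earlier method that attains the rate in~\eqref{eq:oracle} without being given the $\mu_i$.

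\subsection{Contributions}

Sort the constants as $\sigma_{(1)}\ge\dots\ge\sigma_{(n)}$, put $\sigma_{(n+1)}=0$, and define
\begin{equation}\label{eq:Sh}
S_h=\sum_{i=1}^h\sigma_{(i)}+n\sigma_{(h+1)}\quad(0\le h\le n),\qquad \ell=\lceil\log_2(2n)\rceil.
\end{equation}
Thus $S_0=n\max_i\sigma_i$ and $S_n=\sum_i\sigma_i$.

\begin{enumerate}
\item We give a restart scheme that knows nothing about $\sigma$, $F^*$ or $\epsilon$ and never evaluates $F$. If the minimizer is unique, it reaches expected accuracy $\epsilon$ after
\[
O\Big(\min_{0\le h\le n}\,(S_h+n\ell)\Big(\log\frac{2\delta_0}{\epsilon}+h\ell^3\Big)\Big)
\]
partial derivatives (Theorem~\ref{thm:main}). Only a local error bound is required. The choice $h=n$ gives the rate of~\eqref{eq:oracle}, up to the term $n\ell$. If a bounded number of coordinates are badly conditioned, the gain over~\eqref{eq:uniform} can be of order $n/\ell^3$ at constant accuracy and of order $n$ at high accuracy.

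\item The bound for $h=0$ does not need uniqueness. Hence, under the assumptions of~\cite{FQ18} alone, the same scheme attains~\eqref{eq:uniform} without logarithmic overhead whenever $\mu\le\ell^{-2}$.

\item For zero-respecting block coordinate methods, we prove that the rate in~\eqref{eq:oracle} is optimal and that a cost of order $hS_h$ is unavoidable for $2\le h\le n^{1/6}$. We also prove that, without uniqueness, a single bad block can cost $\sqrt n\,\sigma_{(1)}$ (Theorem~\ref{thm:lower}).
\end{enumerate}

The main new tool is Proposition~\ref{prop:probe}. When a proximal step fails to halve the subgradient, at most $\ell-1$ further proximal steps produce a probability vector with half of its mass on undersampled coordinates.

Several ingredients are borrowed. Correcting an estimate when the gradient does not decrease enough is the idea of~\cite{Nes13}. Proximal envelopes with an adaptive scalar parameter around coordinate descent appear in~\cite{Iva19}. Failed steps are used to learn coordinatewise step sizes in~\cite{KPSH23}. Our weight update resembles the adaptive regularization used for sparse optimization in~\cite{AS22}.

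Section~\ref{sec:setup} contains the assumptions and the basic routines. Section~\ref{sec:constant} shows how to learn the sampling for a given restart period, and Section~\ref{sec:variable} lets the period vary. The lower bounds are in Section~\ref{sec:lower}.

\section{Problem, assumptions and basic algorithms}\label{sec:setup}

\subsection{Problem and assumptions}

Let $E=E_1\times\dots\times E_n$ be a product of Euclidean spaces, and call $x^i\in E_i$ the $i$th coordinate, or block, of $x$. We minimize
\[
F(x)=f(x)+\psi(x),\qquad\psi(x)=\sum_{i=1}^n\psi^i(x^i),
\]
where $f:E\to\R$ is convex and differentiable and each $\psi^i$ is proper, closed and convex. The set $\cX^*$ of minimizers is nonempty. We write $\delta(x)=F(x)-F^*$, fix $x_0\in\dom F$, and suppose that $\delta_0=\delta(x_0)>0$. For $\lambda\in(0,\infty)^n$, the vectors $\lambda x$ and $x/\lambda$ have blocks $\lambda_ix^i$ and $x^i/\lambda_i$.

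A \emph{unit of work} is one evaluation of some $\nabla_if$ together with one evaluation of the proximal operator of a multiple of $\psi^i$. A full gradient counts for $n$ units.

\begin{ass}\label{ass:smooth}
Numbers $v_i>0$ are known such that $f(x+d)\le f(x)+\ve{\nabla f(x)}{d}+\frac{v_i}{2}\norm d^2$ for all $x$ and all $d$ supported on block $i$.
\end{ass}

The expected separable overapproximation assumed in~\cite{FQ18} implies this with the same $v$, whatever the sampling: apply it to a vector supported on one block. \emph{From now on the blocks are rescaled so that $v_i=1$.} Write $d$ as the average of $n$ vectors, each supported on one block. Convexity then gives
\begin{equation}\label{eq:global}
f(x+d)\le f(x)+\ve{\nabla f(x)}{d}+\tfrac n2\norm d^2\qquad(x,d\in E),
\end{equation}
so $\nabla f$ is $n$-Lipschitz.

\begin{ass}\label{ass:eb}
There is $\sigma\in(0,\infty)^n$ such that
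\begin{equation}\label{eq:eb}
\min_{x_*\in\cX^*}\norm{(x-x_*)/\sigma}^2\le2\delta(x)\qquad\text{whenever }\delta(x)\le\delta_0.
\end{equation}
\end{ass}

We call such a vector $\sigma$ \emph{admissible}. The error bound of~\cite{FQ18} says that the constant vector $\sigma_i=\mu^{-1/2}$ is admissible. Conversely, every admissible $\sigma$ gives that error bound with $\mu=\sigma_{(1)}^{-2}$. Our algorithms do not depend on $\sigma$, so our bounds hold for all admissible vectors at once.

For a first example, take least squares with columns that are orthonormal, except for two unit columns with inner product $1-\mu$. Then $(\mu^{-1/2},\mu^{-1/2},1,\dots,1)$ is admissible, and $S_2\le2/\sqrt\mu+n$ while $S_0=n/\sqrt\mu$.

For a second example, let $\psi=\omega\norm\cdot_1$, as in the Lasso or sparse logistic regression, and let the minimizer $x_*$ be unique. Choose $\gamma>0$ and put $I=\{i:|\nabla_if(x_*)|>\omega-\gamma\}$. Convexity and optimality of $x_*$ give
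\[
\delta(x)\ge\sum_i\big(\omega|x^i|+\nabla_if(x_*)x^i\big)\ge\gamma\sum_{i\notin I}|x^i|.
\]
So $x_*$ vanishes outside $I$, and $\sum_{i\notin I}|x^i|^2\le\delta_0\delta(x)/\gamma^2$ when $\delta(x)\le\delta_0$. We may therefore take $\sigma_i=\sqrt{2/\mu}$ on $I$ and $\sigma_i=\sqrt{\delta_0}/\gamma$ elsewhere. In $\sum_i\sigma_i$, the factor $1/\sqrt\mu$ is multiplied by $|I|$ instead of $n$.

The second part of the next lemma is essentially~\cite[Proposition~1]{FQ18}.

\begin{lemma}\label{lem:eb}
Let $\sigma$ be admissible.
\begin{enumerate}
\item[(i)] If $\delta(x)\le\delta_0$ and $g\in\partial F(x)$, then $\delta(x)\le2\norm{\sigma g}^2$.
\item[(ii)] If $\cX^*=\{x_*\}$ and $\delta(y)\le3\delta_0$, then $\norm{(y-x_*)/\sigma}^2\le6\delta(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) With $x_*$ attaining the minimum in~\eqref{eq:eb}, we have $\delta(x)\le\ve{g}{x-x_*}\le\norm{\sigma g}\sqrt{2\delta(x)}$.

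(ii) The point $x=x_*+(y-x_*)/3$ satisfies $\delta(x)\le\delta(y)/3\le\delta_0$. Apply~\eqref{eq:eb} to it.
\end{proof}

\subsection{The accelerated method and its properties}

Algorithm~\ref{alg:acd} is the extension of APPROX to non-uniform sampling from~\cite{QR16}, run with a constant momentum parameter. As in~\cite{LS13,FR15,QR16}, a change of variables avoids the full vector operations when $f$ has a suitable structure.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Set $\alpha=1/\sum_i\nu_i$, $T=\lceil8/\alpha\rceil$ and $u_0=z_0=u$.
\FOR{$t=0,\dots,T-1$}
\STATE $y_t=(1-\alpha)u_t+\alpha z_t$
\STATE Draw $i$ with probability $\alpha\nu_i$, and keep the other blocks of $z_t$ unchanged.
\STATE $z_{t+1}^i=\arg\min_{z\in E_i}\big\{\ve{\nabla_if(y_t)}{z}+\phi^i(z)+\frac1{2\nu_i}\norm{z-z_t^i}^2\big\}$
\STATE $u_{t+1}=y_t+(z_{t+1}-z_t)/\nu$
\ENDFOR
\RETURN $u_T$
\end{algorithmic}
\caption{$\ACD(\Phi,\nu,u)$, for $\Phi=f+\sum_i\phi^i$ and $\nu\in[1,\infty)^n$}
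\label{alg:acd}
\end{algorithm}

\begin{lemma}\label{lem:acd}
If each $\phi^i$ is closed and $\nu_i^{-2}$-strongly convex and $u\in\dom\Phi$, then
\[
\Exp\big[\Phi(\ACD(\Phi,\nu,u))-\min\Phi\big]\le\tfrac1{16}\big(\Phi(u)-\min\Phi\big).
\]
\end{lemma}

By restarting this method on regularized versions of $F$, one can compute an approximate minimizer of $F+\frac12\norm{(\cdot-y)/\lambda}^2$ together with an exact subgradient.

\begin{proposition}\label{prop:prox}
There are an absolute constant $C_0$ and a randomized procedure, called an \emph{attempt}, with the following properties. Given $y\in E$ and $\lambda\in[1,\infty)^n$, it uses at most
\[
C_0\Big(\sum_i\lambda_i+n\log_2\big(2n\max_i\lambda_i\big)\Big)
\]
units of work and returns a pair $(x,g)$ with $g\in\partial F(x)$. With probability at least $7/8$,
\begin{equation}\label{eq:test}
\norm{\lambda g+(x-y)/\lambda}\le\tfrac14\norm{(x-y)/\lambda}.
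\end{equation}
\end{proposition}

These two results rest on known techniques, and we prove them in the appendix. Condition~\eqref{eq:test} is a relative error criterion of the type introduced in~\cite{SS99}, and it can be checked. We let $\PROX(y,\lambda)$ be the routine that makes independent attempts until~\eqref{eq:test} holds. With $d=(x-y)/\lambda$, its output always satisfies
\begin{equation}\label{eq:cons}
\tfrac34\norm d\le\norm{\lambda g}\le\tfrac54\norm d,\qquad
\ve{g}{y-x}\ge\max\big\{\tfrac34\norm d^2,\tfrac12\norm{\lambda g}^2\big\}.
\end{equation}
The last bound comes from expanding $\norm{\lambda g+d}^2\le\norm d^2$. The others follow from the triangle and Cauchy--Schwarz inequalities.

\subsection{Fast and slow steps}

Our scheme maintains a point $x$, a subgradient $g\in\partial F(x)$ and a vector $\lambda$, which serves as an estimate of $\sigma$. A \emph{step} replaces $(x,g)$ by $(x^+,g^+)=\PROX(x,\lambda)$. The step is \emph{fast} if $\norm{\lambda g^+}\le\frac12\norm{\lambda g}$, and \emph{slow} otherwise.

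\begin{lemma}\label{lem:step}
Every step satisfies $\norm{\lambda g^+}\le2\norm{\lambda g}$ and
\begin{equation}\label{eq:step}
\tfrac12\norm{\lambda g^+}^2\le F(x)-F(x^+)\le\tfrac43\norm{\lambda g}\norm{\lambda g^+}.
\end{equation}
The left inequality needs no subgradient at $x$. If $\delta(x)\le\delta_0$ and $\lambda_i\ge4\sigma_i$ for all $i$, the step is fast.
\end{lemma}
\begin{proof}
Let $d=(x^+-x)/\lambda$. Convexity gives $\ve{g^+}{x-x^+}\le F(x)-F(x^+)\le\norm{\lambda g}\norm d$. With~\eqref{eq:cons}, this proves~\eqref{eq:step}. It also gives $\norm d\le\frac43\norm{\lambda g}$, hence $\norm{\lambda g^+}\le\frac53\norm{\lambda g}$. Under the last hypothesis, Lemma~\ref{lem:eb}(i) yields $\frac12\norm{\lambda g^+}^2\le\delta(x)\le\frac18\norm{\lambda g}^2$.
\end{proof}

\section{Learning the sampling with a constant restart period}\label{sec:constant}

The results of this section use only~\eqref{eq:test}, so they hold for every outcome of the random choices.

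\subsection{Locating the undersampled coordinates}

A slow step proves that some $\lambda_i$ is too small, but does not say which one. Its displacement can be misleading, because~\eqref{eq:eb} does not restrict movements that are short compared with the sublevel set. We therefore amplify the displacement until it is long enough for~\eqref{eq:eb} to constrain it. This is done by Algorithm~\ref{alg:probe}. On a quadratic, it acts as an inverse power iteration that expands the directions of low curvature. Note that $\xi_m\ne0$, because $g_1\ne0$ in a slow step.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Input: a slow step $(y_1,g_1)=\PROX(x,\lambda)$ and a threshold $\Delta$.
\STATE Set $\xi_0=0$, $\xi_1=-2\lambda g_1$ and $j=1$.
\WHILE{$j<\ell$ and $\norm{\xi_j}^2<\Delta$}
\STATE $j\leftarrow j+1$
\STATE $(y_j,g_j)=\PROX(x+\lambda\xi_{j-1},\lambda)$
\STATE $\xi_j=2(\xi_{j-1}-\lambda g_j)$
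\ENDWHILE
\STATE Choose $m\in\{1,\dots,j\}$ maximizing $\norm{\xi_m}$, and set $d=(y_m-x)/\lambda$.
\RETURN the probability vector $q$ with $q_i=\norm{d^i}^2/\norm d^2$
\end{algorithmic}
\caption{Probe}
\label{alg:probe}
\end{algorithm}

\begin{proposition}\label{prop:probe}
The vector $d$ in Algorithm~\ref{alg:probe} is always nonzero. Suppose moreover that $\cX^*=\{x_*\}$, that $\sigma_i\le n\lambda_i$ for all $i$, that $\delta(x)\le\delta_0$, and that $\delta(x)\le\Delta\le4\delta_0$. Then
\[
\sum_{i:\ \lambda_i<60\sigma_i}q_i\ge\frac12.
\]
\end{proposition}
\begin{proof}
Put $Z=\norm{\xi_m}>0$, so that $\norm{\xi_j}\le Z$ for every computed $j$.

\emph{Step 1: $d$ is long.} Let $r=\lambda g_m+d-\xi_{m-1}$. Then $\xi_m/2=d-r$, and $\norm r\le\frac14(\norm d+Z)$ by~\eqref{eq:test}. Hence
\begin{equation}\label{eq:long}
\norm d\ge Z/5.
\end{equation}

\emph{Step 2: the objective stays low.} By~\eqref{eq:cons}, $\ve{g_j}{x+\lambda\xi_{j-1}-y_j}\ge\frac12\norm{\lambda g_j}^2$. Therefore
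\begin{equation}\label{eq:low}
F(y_j)-F(x)\le\ve{g_j}{y_j-x}\le\ve{\lambda g_j}{\xi_{j-1}}-\tfrac12\norm{\lambda g_j}^2\le\tfrac12\norm{\xi_{j-1}}^2.
\end{equation}

\emph{Step 3: $\delta(x)\le3Z^2$.} Suppose that $3Z^2<\delta(x)$. Then $Z^2<\Delta$, so the loop runs up to $j=\ell$. Let $c_j=\ve{\xi_j}{(x_*-x)/\lambda}$. Using $\ve{g_j}{y_j-x_*}\ge\delta(y_j)$ and~\eqref{eq:low}, we get
\begin{equation}\label{eq:corr}
c_j=2c_{j-1}+2\ve{g_j}{x-x_*}\ge2c_{j-1}+2\delta(y_j)-\norm{\xi_{j-1}}^2.
\end{equation}
Since the first step is slow,~\eqref{eq:step} gives $F(x)-F(y_1)\le\frac83\norm{\lambda g_1}^2\le\frac23Z^2$. Thus
\[
c_1-Z^2\ge2\delta(y_1)-Z^2\ge2\delta(x)-\tfrac73Z^2>\delta(x).
\]
For $j\ge2$,~\eqref{eq:corr} implies $c_j-Z^2\ge2(c_{j-1}-Z^2)$. Consequently $c_\ell>2^{\ell-1}\delta(x)\ge n\delta(x)$. On the other hand, $\sigma_i\le n\lambda_i$ and~\eqref{eq:eb} give
\[
c_\ell\le nZ\norm{(x_*-x)/\sigma}\le nZ\sqrt{2\delta(x)}<n\delta(x),
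\]
a contradiction.

\emph{Step 4: use of the error bound.} The stopping rule and the choice of $m$ ensure that $\norm{\xi_{m-1}}^2\le\min\{\Delta,Z^2\}$. By~\eqref{eq:low} and Step~3, $\delta(y_m)\le3\delta_0$ and $\delta(y_m)\le\frac72Z^2$. Lemma~\ref{lem:eb}(ii),~\eqref{eq:eb} and~\eqref{eq:long} now yield
\[
\norm{(y_m-x)/\sigma}\le\norm{(y_m-x_*)/\sigma}+\norm{(x-x_*)/\sigma}\le(\sqrt{21}+\sqrt6)Z\le40\norm d.
\]
After squaring, this reads $\sum_iq_i(\lambda_i/\sigma_i)^2\le1600$. The indices with $\lambda_i\ge60\sigma_i$ thus have total mass at most $1600/3600<1/2$.
\end{proof}

\subsection{Correcting the probabilities}

Algorithm~\ref{alg:stage} starts from uniform weights of total $B$. It distributes a second amount $B$ in $H$ equal instalments, following the probes. At all times
\begin{equation}\label{eq:budget}
\lambda_i\ge B/n,\qquad\sum_i\lambda_i\le2B,
\end{equation}
so $B$ plays the role of the restart period. Since $\delta_0$ is unknown, we try $\ell$ values of the threshold $\Delta$. Probes do not change the current pair $(x,g)$. By~\eqref{eq:step}, $F(x)$ therefore never increases.

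\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Set $\lambda_i=B/n$ for all $i$, $(x,g)\leftarrow\PROX(x,\lambda)$ and $\Delta_0=2\norm{\lambda g}^2$.
\STATE Make steps until a slow one has been made.
\FOR{$a=0,\dots,\ell-1$}
\STATE Reset $\lambda_i=B/n$ for all $i$.
\FOR{$r=1,\dots,H$}
\STATE Make steps until a slow one has been made.
\STATE Apply Algorithm~\ref{alg:probe} to this slow step with $\Delta=4^a\Delta_0$, and let $q$ be the result.
\STATE $\lambda\leftarrow\lambda+(B/H)\,q$
\ENDFOR
\ENDFOR
\end{algorithmic}
\caption{A stage with period $B\ge n$ and $H\ge0$ corrections, acting on the current point $x$}
\label{alg:stage}
\end{algorithm}

A stage ends only after using up its allowance of slow steps. We first show that this cannot happen when $B$ and $H$ are large enough.

\begin{proposition}\label{prop:forever}
Let $0\le h\le n$, and if $h\ge1$ suppose that the minimizer is unique. A stage with $B\ge240S_h$ and $H\ge5h$, started from a point with $\delta(x)\le\delta_0$, never ends.
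\end{proposition}
\begin{proof}
If $h=0$, then $B/n\ge4\sigma_{(1)}$, and all steps are fast by Lemma~\ref{lem:step}.

Let $h\ge1$, and note that $\sigma_i\le S_h\le B\le n\lambda_i$ throughout. Denote by $x_1$ the point obtained in the first line. We have $\Delta_0\le4\delta_0$ by~\eqref{eq:step}, and $\delta(x_1)\le n^2\Delta_0\le4^{\ell-1}\Delta_0$ by Lemma~\ref{lem:eb}(i). The least $a\ge0$ with $4^a\Delta_0\ge\delta(x_1)$ thus satisfies $a\le\ell-1$ and $4^a\Delta_0\le4\delta_0$. Proposition~\ref{prop:probe} applies to every probe made with this $a$.

Suppose that all $H$ of these probes take place. Call $i$ \emph{deficient} when $\lambda_i<60\sigma_i$. Together, the probes put mass at least $H/2$ on indices that are deficient at the time of the probe. Since $B/n\ge240\sigma_{(h+1)}$, only the indices of the $h$ largest $\sigma_i$ can be deficient. Such an index stops being deficient once it has received mass $60\sigma_iH/B$, and one probe gives it mass at most $1$. Summing over these $h$ indices,
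\[
\frac H2\le\frac{60HS_h}{B}+h\le\frac H4+h.
\]
This contradicts $H\ge5h$.
\end{proof}

Next we show that a long stage has to reach high accuracy. We write $\log_2^+=\max\{0,\log_2\}$.

\begin{proposition}\label{prop:count}
Let $L\ge0$. In any stage started from a point with $\delta(x)\le\delta_0$, the number of calls to $\PROX$ begun while the current point satisfies $\delta(x)>2^{-L}\delta_0$ is at most
\[
5+\frac L2+\log_2^+\frac{n\sigma_{(1)}}{B}+3\ell^2H.
\]
\end{proposition}
\begin{proof}
There are one initial call, at most $1+\ell H$ slow steps and at most $(\ell-1)\ell H$ further calls within probes. These add up to at most $2+\ell^2H$.

To count the fast steps, follow $\Gamma=\norm{\lambda g}$. After the first line, $\Gamma\le\sqrt{2\delta_0}$. A fast step divides $\Gamma$ by at least $2$, and a slow step multiplies it by at most $2$. A correction of $\lambda$ multiplies it by at most $1+n\le2^\ell$, and a reset does not increase it. Just before the $p$th fast step, we therefore have
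\[
\Gamma\le\sqrt{2\delta_0}\;2^{2-p+\ell H+\ell^2H}.
\]
If $\delta(x)>2^{-L}\delta_0$ at that time, Lemma~\ref{lem:eb}(i) and~\eqref{eq:budget} give $2^{-L}\delta_0<2(n\sigma_{(1)}/B)^2\Gamma^2$. It follows that
\[
p\le3+\frac L2+\log_2^+\frac{n\sigma_{(1)}}{B}+\ell H+\ell^2H.
\]
Adding the two counts proves the claim.
\end{proof}

\section{Variable restart}\label{sec:variable}

It remains to choose $B$ and $H$ without knowing $S_h$ or the best $h$. Algorithm~\ref{alg:main} proceeds in rounds of doubling length. Each round tries the periods in increasing order and reserves a limited part of its length for learning. The current point is always carried over.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Set $x=x_0$ and $B_0=n\ell$.
\FOR{$w=B_0,2B_0,4B_0,\dots$}
\FOR{$B=B_0,2B_0,4B_0,\dots$}
\STATE Run Algorithm~\ref{alg:stage} with period $B$ and $H=\min\{5n,\lfloor w/(30\ell^3B)\rfloor\}$.
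\STATE Charge $B$ to round $w$ for each attempt made in this stage.
\STATE If the next attempt would bring the charges of the round above $3w$, go at once to the next $w$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\caption{Restart with variable periods and learned probabilities}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds. Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:eb} are satisfied, and let $\sigma$ be any admissible vector. Let $0\le h\le n$, and if $h\ge1$ suppose that the minimizer is unique. Denote by $x_N$ the current point of Algorithm~\ref{alg:main} after $N$ units of work. Then $F(x_N)$ is nonincreasing in $N$, and for every $\epsilon\in(0,\delta_0]$ we have $\Exp[F(x_N)-F^*]\le\epsilon$ as soon as
\begin{equation}\label{eq:main}
N\ge C\,(S_h+n\ell)\Big(\log_2\frac{2\delta_0}{\epsilon}+h\ell^3\Big).
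\end{equation}
\end{theorem}
\begin{proof}
Monotonicity follows from~\eqref{eq:step}. Put $L=\log_2(2\delta_0/\epsilon)$. Let $B_*$ be the least number of the form $2^jB_0$, $j\ge0$, that is at least $240S_h$. Then $B_*\le480S_h+n\ell$. Define
\[
w_*=B_*(24+2L+150h\ell^3),
\]
and consider the round with $w_*\le w<2w_*$. We condition on its starting point and imagine, at first, that it is never interrupted.

\emph{Step 1: the calls needed.} In the stage with period $B_*$ we have $H\ge5h$. By Propositions~\ref{prop:forever} and~\ref{prop:count}, the accuracy $\delta(x)\le\epsilon/2$ is reached in this stage or an earlier one, after a bounded number of calls to $\PROX$. Let $b_1,b_2,\dots$ be the periods in force during these calls. They are all at most $B_*$. We claim that
\begin{equation}\label{eq:nominal}
\sum_tb_t\le w.
\end{equation}
We multiply the bound of Proposition~\ref{prop:count} by $B$ and sum over the periods $B\le B_*$. Both for $h=0$ and for $h\ge1$ we have $n\sigma_{(1)}\le2^{\ell h}B_*$. Hence
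\[
\sum_{B\le B_*}B\Big(5+\frac L2+\log_2^+\frac{n\sigma_{(1)}}B\Big)
\le B_*\sum_{j\ge0}2^{-j}\Big(5+\frac L2+\ell h+j\Big)=B_*(12+L+2\ell h)\le\frac w2.
\]
For the remaining term, put $w'=w/(30\ell^3)$. Periods $B>w'$ have $H=0$. At most $\ell+2$ periods lie in $(w'/(5n),w']$, and each has $BH\le w'$. Over the periods $B\le w'/(5n)$, the products $BH\le5nB$ sum to at most $2w'$. Thus
\[
\sum_B3\ell^2BH\le3\ell^2(\ell+4)w'\le\frac w2,
\]
which proves~\eqref{eq:nominal}.

\emph{Step 2: the attempts needed.} Let $A_t$ be the number of attempts in call $t$. Given the past, $A_t$ is dominated by a geometric variable with success probability $7/8$. Therefore
\[
\Exp[e^{A_t}\mid\text{past}]\le\frac{7e}{8-e}\le e^2.
\]
By Jensen's inequality, $\Exp[e^{\theta A_t}\mid\text{past}]\le e^{2\theta}$ for $0\le\theta\le1$. Since $b_t/B_*\le1$ is known before call $t$, the process $\exp\big(\sum_{s\le t}b_s(A_s-2)/B_*\big)$ is a supermartingale. Markov's inequality and~\eqref{eq:nominal} give
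\[
\Prob\Big(\sum_tb_tA_t>3w\Big)\le e^{-w/B_*}\le2^{-L}=\frac{\epsilon}{2\delta_0}.
\]
Outside this event, the actual round reaches accuracy $\epsilon/2$ before being interrupted. On this event we still have $\delta(x)\le\delta_0$. So $\Exp[\delta(x)]\le\epsilon$ at the end of the round.

\emph{Step 3: the work.} By Proposition~\ref{prop:prox},~\eqref{eq:budget} and $B\ge n\ell$, an attempt with period $B$ uses at most
\[
C_0\big(2B+n\log_2(4n^2)+n\log_2(B/n)\big)\le5C_0B
\]
units. The rounds up to and including $w$ thus use at most $30C_0w\le60C_0w_*$ units. For a suitable $C$, this is below the right side of~\eqref{eq:main}. Monotonicity concludes the proof.
\end{proof}

Table~\ref{tab} compares the available bounds. In the least squares example of Section~\ref{sec:setup}, with $\mu^{-1/2}\ge n\ell$, the choice $h=2$ gives $O(\mu^{-1/2}(L+\ell^3))$ where~\eqref{eq:uniform} gives $O(n\mu^{-1/2}L)$.

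\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Known constants&Result&Hypothesis&Order of the work\\
\hline
$\sigma_{(1)}$&\cite[Corollary 1]{FQ18}&\eqref{eq:eb}&$n\sigma_{(1)}L$\\
none&\cite[Theorem 2]{FQ18}&\eqref{eq:eb}&$n\sigma_{(1)}L\log(2\sigma_{(1)}L)$\\
all $\sigma_i$&\cite{AQRY16,NS17}&strong convexity, $\psi=0$&$L\sum_i\sigma_i$\\
\hline
none&Theorem~\ref{thm:main}, $h=0$&\eqref{eq:eb}&$n(\sigma_{(1)}+\ell)L$\\
none&Theorem~\ref{thm:main}, any $h$&\eqref{eq:eb}, unique minimizer&$(S_h+n\ell)(L+h\ell^3)$\\
\hline
\end{tabular}
\caption{Work needed for expected accuracy $\epsilon$, with $L=\log_2(2\delta_0/\epsilon)$ and all $\sigma_i\ge1$. The second row uses serial sampling and $K_0=n$.}
\label{tab}
\end{table}

\begin{remark}
We compare total work, not parallel time, and the constants have not been optimized. When $\sigma_{(1)}<\ell$, the term $n\ell$ can make~\eqref{eq:main} exceed~\eqref{eq:uniform}, by a factor at most of order $\ell$. Running the method of~\cite{FQ18} alongside and keeping the better point gives both guarantees for twice the work.
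\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $\psi=0$ and $x_0=0$. A query $(x,i)$ is answered by $f(x)$ and $\nabla_if(x)$. Following~\cite{CDHS20}, a method is \emph{zero-respecting} if a scalar entry of a queried or returned point can be nonzero only when the same entry of an earlier partial gradient was nonzero. The method may be randomized and may choose its blocks adaptively. This class contains APPROX with any restart rule, its non-uniform versions, and Algorithm~\ref{alg:main}. As usual for bounds of this kind, the blocks have large dimension. All the instances below satisfy Assumption~\ref{ass:smooth} with $v_i=1$.

\begin{theorem}\label{thm:lower}
Fix a zero-respecting method.
\begin{enumerate}
\item[(i)] Let $\sigma\in[4,\infty)^n$ and $N\ge1$. There is a strongly convex quadratic for which $\sigma$ is admissible and every point returned after $N$ queries satisfies
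\[
\delta(x)\ge\delta_0\exp\Big(-6N\Big/\sum_i\sigma_i\Big).
\]
If the blocks are sampled uniformly, there is such a quadratic with $\Exp[\delta(x)]\ge\delta_0\exp(-6N/(n\sigma_{(1)}))$.
\item[(ii)] Let $2\le h\le n^{1/6}$ and $S=18nM$ for an integer $M\ge2$. There is a strongly convex quadratic with an admissible vector satisfying $S_h\le S$, on which reaching $\delta(x)<\delta_0/2$ takes at least $hS/108$ queries in expectation.
\item[(iii)] Let $K=4M\sqrt n$ for an integer $M\ge2$. There is a convex function, with more than one minimizer, that has an admissible vector with one entry $K$ and all other entries $1$, on which reaching $\delta(x)<\delta_0/4$ takes at least $\sqrt nK/8$ queries in expectation.
\end{enumerate}
\end{theorem}

Part (i) is a direct sum of the classical chains of~\cite{Nes04}. It shows that the rate of Theorem~\ref{thm:main} is optimal for these vectors $\sigma$ once $\sum_i\sigma_i\ge n\ell$. It also shows that no choice of restart times improves~\eqref{eq:uniform} under uniform serial sampling. Part (ii) matches the learning cost up to $\ell^3$, for $S\ge n\ell$ and the stated range of $h$. In part (iii) we have $S_1\le K+n$, so Theorem~\ref{thm:main} fails without uniqueness.

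\begin{proof}
(i) On block $i$, of dimension $N+1$, let $\rho=1-2/\sigma_i$ and
\[
f_i(y)=\frac18\Big((1-\rho^2)(y_1-a_i)^2+\sum_{l=1}^N(y_{l+1}-\rho y_l)^2\Big).
\]
Put $f(x)=\sum_if_i(x^i)$, whose minimum is $0$. By Gershgorin's theorem, the Hessian of $f_i$ has its spectrum in $[\sigma_i^{-2},1]$. This Hessian is tridiagonal, and $\nabla f_i(0)$ is supported on the first entry. After $s$ queries to block $i$ we thus have $y_{s+1}=0$, whence
\[
-a_i\rho^s=\rho^s(y_1-a_i)+\sum_{l=1}^s\rho^{s-l}(y_{l+1}-\rho y_l).
\]
The Cauchy--Schwarz inequality gives $f_i(y)\ge\rho^{2s}f_i(0)\ge e^{-6s/\sigma_i}f_i(0)$. For the first claim, choose $a_i$ so that $f_i(0)=\sigma_i$, and apply Jensen's inequality with weights proportional to $\sigma_i$. For the second, take $a_i=0$ except in one block with the largest $\sigma_i$. This block receives $N/n$ queries on average, and Jensen's inequality applies again.

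\medskip
The other two parts use the following observation. Let $b$ be a uniformly random block. Suppose that, before the $M$th query to $b$, the answers agree with those of an oracle independent of $b$. Then
\begin{equation}\label{eq:search}
\Exp[\text{time of the $M$th query to }b]\ge nM/2.
\end{equation}
Indeed, fix the randomness of the method and run it against that oracle. The $r$th block to receive $M$ queries does so at time at least $rM$, and we average over $b$. In both parts we prove the bound for a random instance, which implies it for some fixed instance.

\medskip
(ii) Let $P$ be the tridiagonal matrix of order $M-1$ with diagonal entries $2$ and off-diagonal entries $-1$. The vectors with entries $\zeta_l=1-l/M$ and $\bar\zeta_l=l/M$ are mapped by $P$ to the first and the last basis vector, respectively. Block $i$ consists of scalars $s^{ij}$ for $1\le j\le h$ and vectors $y^{ij}\in\R^{M-1}$ for $2\le j\le h$. Let $b_1=1$, and let $b_2,\dots,b_h$ be independent uniformly random blocks. Put
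\[
t_j=s^{b_jj},\qquad\eta=\frac1{nh^2},\qquad\gamma=\frac\eta M,\qquad
e^{ij}=y^{ij}-\eta t_{j-1}\zeta-1_{i=b_j}t_j\bar\zeta,
\]
and define
\[
9f(x)=\frac12\sum_{j=2}^h\sum_{i=1}^n\ve{Pe^{ij}}{e^{ij}}+\frac12\sum_{j=1}^h\sum_{i\ne b_j}(s^{ij})^2
+\frac\gamma2\Big(\sum_{j=2}^h(t_j-t_{j-1})^2+t_h^2\Big)-t_1.
\]
On expanding, the coefficient of $t_{j-1}t_j$ is $\eta\ve{P\zeta}{\bar\zeta}-\gamma=0$. So the only cross terms containing a variable $t_j$ are
\begin{equation}\label{eq:cross}
-\eta\,t_{j-1}y^{ij}_1\quad(1\le i\le n)\qquad\text{and}\qquad-t_j\,y^{b_jj}_{M-1},\qquad 2\le j\le h.
\end{equation}
These terms contribute a matrix of norm at most $\eta\sqrt n+1\le2$ to the Hessian of $9f$. The rest has norm at most $4$, because $\norm P\le4$ and the diagonal entry of $t_j$ is at most $n\eta^2+1+2\gamma\le3$. Hence $\nabla f$ is $1$-Lipschitz.

We now check the error bound. The minimizer $x_*$ is unique, all $e^{ij}$ vanish there, and $9f(x_*)=-h/(2\gamma)$. Let $D=3\sqrt{2\delta(x)}$, and let $\tau$ be the deviation of $t$ from its optimal value. Then
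\[
D^2=\sum_{i,j}\ve{Pe^{ij}}{e^{ij}}+\sum_j\sum_{i\ne b_j}(s^{ij})^2+\gamma\Big(\sum_{j=2}^h(\tau_j-\tau_{j-1})^2+\tau_h^2\Big).
\]
Writing each entry as a sum of successive differences gives $\norm e^2\le M^2\ve{Pe}{e}$ and $\norm\tau\le hD/\sqrt\gamma=h^2\sqrt{nM}D$. The vector $x-x_*$ is the sum of three parts:
\begin{itemize}
\item the vectors $e^{ij}$ and the scalars $s^{ij}$ with $i\ne b_j$, of total norm at most $MD$;
\item the vectors $\eta\tau_{j-1}\zeta$, of total norm at most $\eta\sqrt{nM}\norm\tau\le MD$;
\item the entries $\tau_j$ and $\tau_j\bar\zeta$ in the blocks $b_j$, of total norm at most $\sqrt M\norm\tau\le h^2\sqrt nMD$.
\end{itemize}
Take $\sigma_i=9Mh^2\sqrt n$ for $i\in\{b_1,\dots,b_h\}$ and $\sigma_i=9M$ otherwise. Then $\norm{(x-x_*)/\sigma}\le D/3$, so $\sigma$ is admissible. Moreover $S_h\le9M(h^3\sqrt n+n)\le S$.

Let $T_1=0$, and let $T_j$ be the time of the $M$th query to $b_j$ after $T_{j-1}$. The scalars $s^{ij}$ with $i\ne b_j$ always remain zero. By~\eqref{eq:cross}, the vectors $y^{ij}$ remain zero until $t_{j-1}$ can be nonzero. After that, as long as $t_j=0$, each query to block $i$ uncovers at most one more entry of $y^{ij}$, in order. The derivative in $t_j$ remains zero until the last entry of $y^{b_jj}$ is nonzero. By induction on time, all points produced before the answer to query $T_j$ vanish on $t_j$ and on all variables with second index above $j$. All answers before time $T_j$ vanish there too, and they can be computed without knowing $b_j,\dots,b_h$. Applying~\eqref{eq:search} conditionally on $b_1,\dots,b_{j-1}$ and on the randomness of the method, we obtain $\Exp[T_J]\ge(J-1)nM/2$ for $J\le h$.

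Take $J=\lfloor h/2\rfloor+1$. If $t_J=0$, then
\[
9f(x)\ge\frac{\gamma t_1^2}{2(J-1)}-t_1\ge-\frac{J-1}{2\gamma}\ge-\frac{h}{4\gamma},
\]
which means $\delta(x)\ge\delta_0/2$. The expected number of queries is therefore at least $\Exp[T_J]\ge hnM/6=hS/108$.

\medskip
(iii) Let $\chi(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-1/2$ for $s\ge1$. Let $b$ be a uniformly random block and $\eta=1/\sqrt{nM}$. For $y\in\R^M$, put
\[
D_iy=(y_1-y_2,\dots,y_{M-1}-y_M,1_{i\ne b}\,y_M),\qquad f_i(y)=\chi(\norm{D_iy})-\eta y_1,
\]
and define $16f(x)=\chi(s(x))$ with $s(x)=1+\sum_if_i(x^i)$. The function $f$ is convex. Each $\nabla f_i$ is $4$-Lipschitz and bounded by $3$, so the block Lipschitz constants of $16f$ are at most $4+3^2\le16$.

Adding $s(x)/\eta$ to all entries of block $b$ brings $s$ to zero. Hence $\min f=0$ and $\delta_0=1/32$. If $0<s(x)\le1$, this move has length $s(x)M\sqrt n=K\sqrt{2\delta(x)}$, which proves admissibility.

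The entry $x^b_M$ stays zero until block $b$ has been queried $M$ times. Until then, the answers are those of the function in which $1_{i\ne b}$ is replaced by $1$. Moreover, $x^b_M=0$ implies $|x^i_1|\le\sqrt M\norm{D_ix^i}$ for all $i$. In that case
\[
f_i(x^i)\ge\min_{z\ge0}\big(\chi(z)-z/\sqrt n\big)=-\frac1{2n},
\]
so $s(x)\ge1/2$ and $\delta(x)\ge\delta_0/4$. By~\eqref{eq:search}, at least $nM/2=\sqrt nK/8$ queries are needed in expectation.
\end{proof}

\begin{remark}
In part (iii), some minimizer differs from $x_0$ in a single block. So a guarantee that depends only on the blockwise distances from $x_0$ to a minimizer cannot gain more than a factor of order $\sqrt n$ there. The gain of order $n$ in Theorem~\ref{thm:main} comes from the shape of the whole sublevel set, which the probes explore.
\end{remark}

\appendix

\section{Proofs of Lemma~\ref{lem:acd} and Proposition~\ref{prop:prox}}

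\begin{proof}[Proof of Lemma~\ref{lem:acd}]
We adapt the argument of~\cite{FR15,QR16}. Let $\beta_i=1/\nu_i\le1$ and $\phi=\sum_i\phi^i$, and let $u_*$ minimize $\Phi$. Define $\hat\phi^i_0=\phi^i(u^i)$ and
\[
\hat\phi^i_{t+1}=(1-\alpha)\hat\phi^i_t+\alpha\phi^i(z^i_t)+\beta_i\big(\phi^i(z^i_{t+1})-\phi^i(z^i_t)\big).
\]
Put $Z^i_t=(z^i_t,\phi^i(z^i_t))$, $V^i_0=Z^i_0$ and $V^i_{t+1}=(1-\alpha)V^i_t+\alpha Z^i_t$. Induction gives $(u^i_t,\hat\phi^i_t)=(1-\beta_i)V^i_t+\beta_iZ^i_t$, so this pair lies in the epigraph of $\phi^i$. Hence $\hat\Phi_t=f(u_t)+\sum_i\hat\phi^i_t$ is at least $\Phi(u_t)$.

Let $\bar z^i$ be the value that $z^i_{t+1}$ takes if $i$ is drawn, and let $\Exp_t$ be the expectation over that draw. Assumption~\ref{ass:smooth} gives
\[
\Exp_t[\hat\Phi_{t+1}]\le f(y_t)+(1-\alpha)\sum_i\hat\phi^i_t
+\alpha\Big(\ve{\nabla f(y_t)}{\bar z-z_t}+\phi(\bar z)+\sum_i\frac{\beta_i}2\norm{\bar z^i-z^i_t}^2\Big).
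\]
The point $\bar z$ minimizes the bracket, which is $(\beta_i+\beta_i^2)$-strongly convex in block $i$. Also, by convexity, $f(y_t)+\alpha\ve{\nabla f(y_t)}{u_*-z_t}\le(1-\alpha)f(u_t)+\alpha f(u_*)$. Comparing $\bar z$ with $u_*$, we obtain
\[
\Exp_t[\hat\Phi_{t+1}]\le(1-\alpha)\hat\Phi_t+\alpha\Phi(u_*)
+\frac\alpha2\sum_i\Big(\beta_i\norm{z^i_t-u_*^i}^2-\beta_i(1+\beta_i)\norm{\bar z^i-u_*^i}^2\Big).
\]
Set $Q_t=\frac12\sum_i\beta_i^2(1+\beta_i)\norm{z^i_t-u_*^i}^2$. Since $i$ is drawn with probability $\alpha/\beta_i$,
\[
\Exp_t[Q_{t+1}]=Q_t+\frac\alpha2\sum_i\beta_i(1+\beta_i)\Big(\norm{\bar z^i-u_*^i}^2-\norm{z^i_t-u_*^i}^2\Big).
\]
Add the last two displays and use $Q_t\le\sum_i\beta_i^2\norm{z^i_t-u_*^i}^2$. This yields
\[
\Exp_t[\hat\Phi_{t+1}-\Phi(u_*)+Q_{t+1}]\le(1-\alpha/2)\big(\hat\Phi_t-\Phi(u_*)+Q_t\big).
\]
Strong convexity gives $Q_0\le2(\Phi(u)-\Phi(u_*))$. The lemma follows from $3(1-\alpha/2)^T\le3e^{-4}<1/16$.
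\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prox}]
An attempt first lowers a regularization parameter, to obtain a small function gap. It then raises it again, to obtain a small subgradient. The second part is the recursive regularization of~\cite{AZ18,LOZ23}.

Write $|d|=\norm{d/\lambda}$, and let $J\ge0$ be the least integer with $4^J\ge n\max_i\lambda_i^2$. By~\eqref{eq:global},
\begin{equation}\label{eq:scaled}
f(x+d)\le f(x)+\ve{\nabla f(x)}{d}+\tfrac{4^J}2|d|^2,\qquad
\norm{\lambda(\nabla f(x+d)-\nabla f(x))}\le4^J|d|.
\end{equation}
Let $\ACD_j$ denote Algorithm~\ref{alg:acd} with $\nu_i=\max\{1,2^{-j}\lambda_i\}$. It costs $O(n+2^{-j}\sum_i\lambda_i)$ units. Lemma~\ref{lem:acd} applies to it whenever the separable part is $4^j$-strongly convex for the norm $|\cdot|$. Put $\Phi_j=F+\frac{4^j}2|\cdot-y|^2$, let $\bar x$ minimize $\Phi_0$, and let $R=|\bar x-y|$.

\emph{Step 1: a small gap.} Compute
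\[
p_J=\arg\min_p\big\{\ve{\nabla f(y)}{p}+\psi(p)+4^J|p-y|^2\big\},\qquad
p_j=\ACD_j(\Phi_j,p_{j+1})\quad(j=J-1,\dots,0).
\]
We claim that $\Exp[\Phi_j(p_j)]\le F(\bar x)+4^jR^2$. For $j=J$, use~\eqref{eq:scaled}, compare $p_J$ with $\bar x$, and use the convexity of $f$. For $j<J$, we have $\Phi_j\le\Phi_{j+1}$ and $\min\Phi_j\le F(\bar x)+4^jR^2/2$. So Lemma~\ref{lem:acd} and induction give
\[
\Exp[\Phi_j(p_j)]-F(\bar x)\le\tfrac{15}{32}4^jR^2+\tfrac1{16}4^{j+1}R^2\le4^jR^2.
\]
In particular $\Exp[\Phi_0(p_0)-\min\Phi_0]\le R^2/2$. Starting from $p_0$, apply $\ACD_0$ to $\Phi_0$ five more times, and call the result $u_0$.

\emph{Step 2: short moves.} Let $\Psi_0=\Phi_0$ and, for $j=1,\dots,J$,
\[
\Psi_j=\Psi_{j-1}+\tfrac{4^j}2|\cdot-u_{j-1}|^2,\qquad u_j=\ACD_j(\Psi_j,u_{j-1}).
\]
Put $G_j=\Psi_j(u_j)-\min\Psi_j$. Since $\Psi_j(u_{j-1})-\min\Psi_j\le G_{j-1}$, we have $\Exp[G_j]\le16^{-j-5}R^2/2$. Strong convexity bounds the distances from $u_{j-1}$ and $u_j$ to the minimizer of $\Psi_j$, and gives
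\begin{equation}\label{eq:moves}
|u_j-u_{j-1}|\le2^{-j}\big(\sqrt{2G_{j-1}}+\sqrt{2G_j}\big).
\end{equation}
Finally, let $u_{J+1}$ minimize the function obtained from $\Psi_J+\frac{4^{J+1}}2|\cdot-u_J|^2$ by linearizing $f$ at $u_J$. This function is $4^{J+1}$-strongly convex, equals $\Psi_J$ at $u_J$, and dominates $\Psi_J$ by~\eqref{eq:scaled}. Hence~\eqref{eq:moves} also holds for $j=J+1$, with $G_{J+1}=0$. By Jensen's inequality,
\[
\Exp|u_j-u_{j-1}|\le5\cdot2^{-j}4^{-j-5}R\qquad(1\le j\le J+1).
\]

\emph{Step 3: the subgradient.} The attempt returns $x=u_{J+1}$ and
\[
g=\nabla f(x)-\nabla f(u_J)-\Big(x-y+\sum_{j=1}^{J+1}4^j(x-u_{j-1})\Big)\Big/\lambda^2.
\]
The optimality condition for $u_{J+1}$ says that $g\in\partial F(x)$. Let $r=\lambda g+(x-y)/\lambda$. Expand each $x-u_{j-1}$ into successive differences and use~\eqref{eq:scaled} to get
\[
\norm r\le4^J|u_{J+1}-u_J|+\frac43\sum_{j=1}^{J+1}4^j|u_j-u_{j-1}|\le2\sum_{j=1}^{J+1}4^j|u_j-u_{j-1}|.
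\]
Therefore $\Exp\norm r\le10\cdot4^{-5}R$. By Markov's inequality, $\norm r\le R/5$ with probability at least $1-50/1024>7/8$; if $R=0$, then $r=0$ almost surely. Since $r/\lambda\in\partial\Phi_0(x)$, strong convexity gives $|x-\bar x|\le\norm r$. On the event $\norm r\le R/5$ we thus have $|x-y|\ge4R/5\ge4\norm r$, which is~\eqref{eq:test}.

The attempt uses three full gradients, two full proximal steps and a bounded number of runs of each $\ACD_j$, $0\le j\le J$. Its work is $O\big(\sum_i\lambda_i+n(J+1)\big)$, as claimed.
\end{proof}

\end{document}
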